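\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemmax}{Lemma}
\newtheorem{propx}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{frontmatter}

\title{Exact Message Dimension of Smooth Time-Varying Estimators for Target Tracking under Switching Sampled Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many real numbers the robots of a networked robotic system must broadcast per sample to track a target over an unknown switching network. The target is a linear system of order $p$ with all eigenvalues on the unit circle. The robots do not identify senders, and all run the same deterministic finite-order estimator, which may be nonlinear and time-varying. The estimator must converge, locally and uniformly exponentially, to a common reference trajectory along which it has bounded derivatives. We prove that if it does so on every jointly rooted sequence of digraphs, of any size and any connectivity window, then its messages have at least $p$ components. Thus no schedule, filter or compressor in this class improves on broadcasting the whole state. On jointly connected undirected networks, the minimum for diffusive estimators is the size of the largest Jordan block of the target. When the connectivity window is known, the minimum is one. Explicit linear estimators attain all three values. For a position--velocity target in $\R^m$, they are $2m$, $2$ and $1$.
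\end{abstract}

\end{frontmatter}

\section{Introduction}

A networked robotic system (NRS) can follow a moving target that only a few robots observe, provided that the robots exchange estimates of the target's state. Ge, Guan, Hu, He and Liao \cite{Ge} reduced the cost of this exchange by confining it to sampling instants, and gave two distributed controller-estimator algorithms (DCEA). For a target in $\R^m$, their first-order DCEA uses $2m$ numbers from each neighbour. Their second-order DCEA uses only one $m$-dimensional combination of position and velocity, but its stability condition ties the sampling period to the graph. This raises a question about all algorithms: how short can the messages be if the algorithm has to work without knowledge of the network?

Broadcasting the whole state works on every jointly rooted sequence of digraphs \cite{JLM,Moreau,SS}. Partial-state coupling works for neutrally stable systems on fixed digraphs \cite{Tuna} and on jointly connected undirected graphs \cite{SuHuang}. The recent output-based observer in \cite{CLH} allows unstable targets, but it assumes undirected links and its gain depends on network parameters. Negative results are known for particular structures with constant gains. These include static partial-state coupling \cite{Tuna,SS} and high-order consensus on growing networks \cite{TBS}.

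Such negative results leave room for time-varying algorithms, and time variation is known to be powerful. Wang, Ren, Yuan and Shi \cite{WRYS} showed that a single scalar gives exponential consensus in any dimension on a fixed connected undirected graph, if the compression direction is persistently exciting. Random directions are used in \cite{RK}, and random sparsification on time-varying digraphs in \cite{CHV}. We are not aware of an earlier lower bound on the message dimension for general time-varying or nonlinear estimators.

We consider identical deterministic estimators of any finite order that do not identify senders. They have bounded derivatives along a common reference trajectory, and converge to it locally and uniformly exponentially. The target has order $p$ and its eigenvalues lie on the unit circle. The contributions are as follows.
1) In contrast to the fixed undirected graphs in \cite{WRYS}, jointly rooted digraphs of unknown size and unknown connectivity window admit no compression: exactly $p$ numbers are needed (Theorem \ref{t2}). This holds even if each robot hears just one node at each sample.
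2) On jointly connected undirected networks with unknown window, diffusive estimators need exactly $\nu$ numbers, where $\nu$ is the size of the largest Jordan block of the target (Theorem \ref{t3}).
3) One family of linear estimators attains both bounds, and needs only one number when the window is known (Theorem \ref{t1}).

\textsl{Notations:}
$\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed Euclidean unit ball. $s_q(X)$ is the $q$-th largest singular value of $X$, and is zero if $q$ exceeds the size of $X$. The exterior power $\Lambda^qX$ has norm $s_1(X)\cdots s_q(X)$. For a sequence of matrices or scalars $X_k$, we write $X(l,k)=X_{l-1}\cdots X_k$ for $l\ge k$. A quantity $a(l,k)$ \emph{decays} if $\|a(l,k)\|\le c\rho^{l-k}$ for some $c>0$, $\rho\in(0,1)$ and all $l\ge k$. It is \emph{subexponential} if for every $\epsilon>0$ there is $c_\epsilon$ with $\|a(l,k)\|\le c_\epsilon e^{\epsilon(l-k)}$ for all $l\ge k$.

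\section{Problem Formulation and Preliminaries}

\subsection{\sc Dynamic Models and Estimation Problem}

In a DCEA \cite{Ge}, each Euler--Lagrange robot $i\in\mathcal I=\{1,\dots,n\}$ uses a local PD-like controller to follow its own estimate of the target. The estimator runs independently of the robot and is the only part that communicates. We therefore study the estimator.

At the sampling times $t_k=t_0+kh$, the target obeys
\begin{equation}\label{target}
x(k+1)=Ax(k)+d(k),\qquad x(k)\in\R^p,
\end{equation}
where $d$ is unknown and bounded, and all eigenvalues of $A$ have modulus one. Let $\nu$ be the size of the largest Jordan block of $A$. A target in $\R^m$ with bounded acceleration corresponds to
\begin{equation}\label{second}
A=\begin{bmatrix}1&h\\0&1\end{bmatrix}\otimes I_m,\qquad p=2m,\quad \nu=2 .
\end{equation}

The target is node $0$, and $\mathcal J=\{0\}\cup\mathcal I$. Robot $i$ \emph{hears} node $j$ at sample $k$ if the weight $w_{ij}(k)$ is positive. An estimator of order $N$ and message dimension $r$ has the form
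\begin{equation}\label{est}
\left\{\begin{array}{l}
z_i(k)=\chi_k(\xi_i(k))\in\R^r,\\
z_0(k)=\chi_k(\pi_k(x(k))),\\
\xi_i(k+1)=\psi_k(\xi_i(k),\mathcal Z_i(k))\in\R^N,\\
\hat x_i(k)=g_k(\xi_i(k)).
\end{array}\right.
\end{equation}
Here $z_j$ is the message of node $j$, and $\mathcal Z_i(k)$ is the unordered list of the pairs $(w_{ij}(k),z_j(k))$ with $w_{ij}(k)>0$. The maps $\chi_k,\pi_k,\psi_k,g_k$ may depend arbitrarily on $k$, but not on $i$, $n$ or the network. Let $\varphi_k(\xi,z)$ be the value of $\psi_k$ when the list consists of the single pair $(1,z)$. The following two properties are part of the definition of an estimator.
\begin{enumerate}[(\emph{E}1)]
\item For all $k\ge0$ and $x\in\R^p$, we have $g_k(\pi_k(x))=x$ and $\pi_{k+1}(Ax)=\varphi_k(\pi_k(x),\chi_k(\pi_k(x)))$.
\item $\pi_k$ is differentiable at $0$, $\chi_k$ and $g_k$ at $\pi_k(0)$, and $\varphi_k$ at $(\pi_k(0),\chi_k(\pi_k(0)))$. These derivatives are bounded uniformly in $k$.
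\end{enumerate}
Property E1 says that $\pi_k(x(k))$ is a reference trajectory that encodes the target. It is the usual internal-model structure of synchronizing algorithms \cite{WSA}.

The estimator is \emph{diffusive} if its update is
\[
\xi_i(k+1)=\varphi_k\Big(\xi_i,\ z_i+\sum_{j\in\mathcal J}w_{ij}(z_j-z_i)\Big).
\]
The estimators of both DCEA in \cite{Ge} are diffusive.

\begin{definition}\label{d1}
Let $e_i(k)=\xi_i(k)-\pi_k(x(k))$ and $e={\rm col}(e_1,\dots,e_n)$. The estimator \emph{tracks on} a class of networks if, for each network in the class and each target trajectory with $d=0$, there are $c,\delta>0$ and $\rho\in(0,1)$ such that
\[
\|e(l)\|\le c\rho^{l-k}\|e(k)\|
\]
whenever $l\ge k\ge0$ and $\|e(k)\|\le\delta$.
\end{definition}

The constants may depend on the network. The problem is to find the least $r$ for which some estimator, of any order, tracks on a given class.

\subsection{\sc Graph Theory and Lemmas}

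A \emph{network} is a number $n$ and a sequence of weights $w_{ij}(k)\ge0$, $i\in\mathcal I$, $j\in\mathcal J$, $k\ge 0$. We require $w_{ii}=0$ and $\sum_{j\in\mathcal J}w_{ij}\le1$, and that the positive weights have a lower bound $\underline w\in(0,1]$. The network is \emph{jointly rooted with window} $T$ if the union of any $T$ consecutive digraphs contains a spanning tree rooted at node $0$. We consider three classes, each with arbitrary $n$ and $\underline w$.
\begin{itemize}
\item $\mathcal N_T$: the jointly rooted networks with a given window $T$.
\item $\mathcal N_{\rm dir}=\bigcup_{T\ge1}\mathcal N_T$.
\item $\mathcal N_{\rm und}$: the networks in $\mathcal N_{\rm dir}$ with $w_{ij}=w_{ji}$ for all $i,j\in\mathcal I$.
\end{itemize}
The connectivity assumption in \cite{Ge} is $T=1$. In the \emph{star}, every robot hears only the target, with weight one. Let $\mathcal L_k\in\R^{n\times n}$ have diagonal entries $\sum_{j\in\mathcal J}w_{ij}(k)$ and off-diagonal entries $-w_{ij}(k)$. The first lemma is standard \cite{JLM,Moreau}.

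\begin{lemmax}\label{l1}
Let $M_k=I_n-\frac12\mathcal L_k$. On a jointly rooted network, $M(l,k)$ decays.
\end{lemmax}

{Proof.}\,\,
Each $M_k$ is nonnegative, with row sums at most one and diagonal entries at least $\frac12$. Consider the robots whose row of $M(l,k)$ sums to less than one. As $l$ increases, this set never loses a member, and it gains one in every $T$ samples until it equals $\mathcal I$. Each such row sum is at most $1-(\underline w/2)^{l-k}$. Hence $\|M(k+nT,k)\|_\infty\le1-(\underline w/2)^{nT}$.
\hfill $\blacksquare$

\begin{lemmax}[Brown \cite{Brown}]\label{l2}
Let a half-line of integers be coloured with finitely many colours. Then there are a colour, a number $T$, and arbitrarily long intervals in which any $T$ consecutive integers include one of that colour.
\end{lemmax}

We also use two elementary facts about a bounded matrix sequence $X_k$. If $\|X(k+L,k)\|\le\frac12$ for some $L$ and all $k$, then $X(l,k)$ decays. If the $X_k$ are block triangular and the products of their diagonal blocks decay, then $X(l,k)$ decays.

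\section{Target Tracking over Switching Sampled Interaction}

\subsection{\sc Distributed Estimators with Short Messages}

Write $A=A_sA_u$, where $A_s$ and $A_u$ are real and commute, $A_s$ is diagonalizable over $\mathbb C$, and $A_u$ is unipotent. The powers $A_s^k$, $k\in\Z$, are bounded. Choose coordinates in which $A_u$ is block lower triangular, with $\nu$ identity blocks of sizes $p_1,\dots,p_\nu$ on its diagonal. Consider the linear diffusive estimator
\begin{equation}\label{design}
\left\{\begin{array}{l}
z_i=C_k\xi_i,\quad z_0=C_kA_s^{-k}x,\quad \hat x_i=A_s^k\xi_i,\\
\xi_i(k+1)=A_u\Big[\xi_i+\frac12C_k^{\top}\sum\limits_{j\in\mathcal J}w_{ij}(z_j-z_i)\Big],
\end{array}\right.
\end{equation}
with one of the following choices of $C_k$.
\begin{enumerate}[(\emph{C}1)]
\item $C_k=I_p$.
\item $C_k={\rm diag}(c_{1k}^\top,\dots,c_{\nu k}^\top)$, where $c_{ak}$ is the unit vector along ${\rm col}(1,\omega_k,\dots,\omega_k^{p_a-1})$ and $\omega_k$ is the fractional part of $k\sqrt2$.
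\item $C_k$ is the row of $I_p$ with index $1+(\lfloor k/T\rfloor \bmod p)$.
\end{enumerate}
Choice C1 is the known full-state estimator \cite{SS}. For target (\ref{second}), it gives the estimates of the first-order DCEA in \cite{Ge} with $\alpha=\beta=\frac12$. Choices C2 and C3 apply the scalar compression of \cite{WRYS}, with schedules suited to switching.

\begin{thm}\label{t1}
Estimator (\ref{design}) tracks on $\mathcal N_{\rm dir}$ under C1, on $\mathcal N_{\rm und}$ under C2, and on $\mathcal N_T$ under C3. The message dimensions are $p$, $\nu$ and $1$, respectively. In each case convergence is global, and
\[
\limsup_{k\to\infty}\|\hat x_i(k)-x(k)\|\le c\,\sup_k\|d(k)\|,
\]
where $c$ depends only on $A$, the choice of $C_k$ and the network.
\hfill $\blacksquare$
\end{thm}

{Proof.}\,\,
Properties E1 and E2 hold with $\pi_k(x)=A_s^{-k}x$. The error satisfies
\begin{align*}
e(k+1)={}&(I_n\otimes A_u)\big(I-\tfrac12\mathcal L_k\otimes C_k^\top C_k\big)e(k)\\
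&-\mathbf 1\otimes A_s^{-k-1}d(k).
\end{align*}
It suffices to show that the transition matrix decays. Since $C_k^\top C_k$ is block diagonal, we may treat the $\nu$ diagonal blocks separately, with $A_u$ replaced by the identity.

Under C1, Lemma \ref{l1} applies to each coordinate. Under C3, each coordinate is multiplied by $M_k$ during $T$ consecutive samples out of every $pT$, and is otherwise unchanged. It therefore sees a jointly rooted network with window $(p+1)T$, and Lemma \ref{l1} applies again.

Under C2, fix a block and write $c_k=c_{ak}$. We have $0\preceq\frac12\mathcal L_k\otimes c_kc_k^\top\preceq I$, so no step increases the Euclidean norm. If a step preserves the norm of $e$, then it fixes $e$, and $c_k^\top(e_i-e_j)=0$ on each edge present at $k$, where $e_0=0$.

Suppose that the norm of $e$ is preserved during $p(n+1)^2$ consecutive windows of length $T$. Call an edge rare if it is present at fewer than $p$ of these samples. At least one window contains no rare edge. Each edge of a spanning tree of that window gives $c_k^\top(e_i-e_j)=0$ for $p$ distinct values of $\omega_k$. The Vandermonde determinant then gives $e_i=e_j$, and hence $e=0$. So the product over these samples has norm less than one.

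This bound is uniform in the starting time. Indeed, the weights lie in $\{0\}\cup[\underline w,1]$, and on intervals of this fixed length the numbers $\omega_k\in[0,1]$ are separated by a fixed positive distance. The argument applies to every point of the resulting compact set of data.
\hfill $\blacksquare$

\subsection{\sc Linearization and Reduction}

Now take an arbitrary estimator (\ref{est}), and let $x\equiv0$. Denote the derivatives in E2 by $\Pi_k=D\pi_k$, $C_k=D\chi_k$, $H_k=Dg_k$ and $(F_k,G_k)=D\varphi_k$. Put
\[
K_k=G_kC_k,\qquad U_k=F_k+K_k .
\]
Then $\rank K_k\le r$, and differentiating E1 gives
\begin{equation}\label{imp}
H_k\Pi_k=I_p,\qquad U_k\Pi_k=\Pi_{k+1}A .
\end{equation}
If each robot $i$ hears a single node $j(i,k)$ with weight one, the linearized error obeys
\begin{equation}\label{lin}
e_i(k+1)=F_ke_i(k)+K_ke_{j(i,k)}(k),\qquad e_0=0.
\end{equation}
For a diffusive estimator and a single robot, it obeys $e_1(k+1)=(U_k-w_{10}(k)K_k)e_1(k)$. Differentiating the solution map at the reference shows that the inequality in Definition \ref{d1} passes to these linear systems.

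The lower bounds use only three families of networks.
\begin{itemize}
\item $\mathcal W_1(n)$: there are $n$ robots, and each digraph is a spanning tree rooted at $0$, of depth at most two, with unit weights.
\item $\mathcal W_2(T)$: there are two robots. At each sample they either both hear only the target or hear only each other, with unit weights. The former happens at least once in any $T$ consecutive samples.
\item $\mathcal W_3(\gamma)$: there is one robot, and $w_{10}(k)\in\{\gamma,1\}$, where $0<\gamma<1$.
\end{itemize}
All three lie in $\mathcal N_{\rm dir}$, and the last two lie in $\mathcal N_{\rm und}$.

\begin{lemmax}\label{l3}
Suppose that the estimator tracks on one of these families, and is diffusive in the case of $\mathcal W_3(\gamma)$. Then the linearized transition matrix $\Phi(l,k)$ decays, with constants common to the whole family.
\end{lemmax}

{Proof.}\,\,
Suppose that for every $L$ there are arbitrarily large $k$ at which some network of the family has $\|\Phi(k+L,k)\|>\frac12$. Choose one such segment for each $L$, on disjoint and nonadjacent time intervals, and use the star at all other times. The resulting network belongs to the family, but its transition matrix does not decay. This is a contradiction. Hence, for some $L$, we have $\|\Phi(k+L,k)\|\le\frac12$ for all large $k$ and all networks of the family. Boundedness of the coefficients gives the claim.
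\hfill $\blacksquare$

A \emph{pair} is a bounded sequence $(F_k,K_k)_{k\in\Z}$ of $N\times N$ matrices, with $U_k=F_k+K_k$. For a binary sequence $\theta$, let $\Phi_\theta(l,k)$ be the product of the matrices $U_t-\theta_tK_t$, $k\le t<l$. Define
\begin{align*}
Z^{\vee}(l,k)&=\max_\theta\|\Phi_\theta(l,k)\|,\\
Z^{+}(l,k)&=\sum_{B_t\in\{F_t,K_t\}}\|B_{l-1}\cdots B_k\|,
\end{align*}
where the sum has $2^{l-k}$ terms. Note that $Z^\vee\le Z^+$.

The pair is \emph{contact-stable} if, for every $T$, $\Phi_\theta(l,k)$ decays uniformly over all $\theta$ that have a $1$ in any $T$ consecutive positions. In particular, $F(l,k)$ then decays. The same definitions apply to sequences indexed by $k\ge0$. Taking $e_1=e_2$ in $\mathcal W_2(T)$ and using Lemma \ref{l3}, we see that the linearization of an estimator that tracks on $\mathcal N_{\rm dir}$ or on $\mathcal N_{\rm und}$ is contact-stable.

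A \emph{derived pair} is obtained by finitely many of the following operations.
\begin{enumerate}[(\emph{D}1)]
\item \emph{Limit.} Take a pointwise limit of shifts $(F_{k+k_j},K_{k+k_j})_k$ as $j\to\infty$. By passing to a subsequence, any auxiliary data with values in a compact set can be carried along.
\item \emph{Thinning.} For increasing integers $(\tau_k)_{k\in\Z}$ with bounded gaps, put
\begin{align*}
F_k'&=U(\tau_{k+1},\tau_k+1)F_{\tau_k},\\
K_k'&=U(\tau_{k+1},\tau_k+1)K_{\tau_k}.
\end{align*}
Then $U'_k=U(\tau_{k+1},\tau_k)$.
\item \emph{Change of basis.} Make a time-dependent orthogonal change of coordinates.
\end{enumerate}
Each operation preserves the following properties:
\begin{itemize}
\item the bound $\rank K_k\le r$;
\item contact stability;
\item subexponential growth of $Z^\vee$, and that of $Z^+$;
\item decay of $s_q(U(l,k))$;
\item a bound $s_q(U(l,k))\ge c(1+l-k)^{-p}$ with some $c>0$.
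\end{itemize}
For D1, these are closed conditions on finitely many consecutive matrices, with constants independent of position. For D2, each $\Phi'_\theta$ is a product $\Phi_{\tilde\theta}$ with $\tilde\theta$ supported on $\{\tau_k\}$. Each product in the sum $Z'^{+}$ expands into products of the original $F_t$ and $K_t$, and no such product is used twice. Finally, D2 changes the lengths of intervals by a bounded factor.

A limit with $k_j\to\infty$ turns the linearization of an estimator into a pair indexed by $\Z$, with all the above properties that it had.

To \emph{extract a colour} from a finite colouring of times, take the intervals given by Lemma \ref{l2} and shift their midpoints to zero. Pass to a limit, carrying the colouring, and thin to the times of the selected colour.

For a compact convex set $S=-S$, let
\[
\mathcal T_k^{+}S=F_kS+K_kS,\quad \mathcal T_k^{\vee}S={\rm conv}(F_kS\cup U_kS),
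\]
where $+$ is the Minkowski sum. The following lemma is proved in Appendix \ref{app1}.

\begin{lemmax}\label{l4}
Let $*\in\{+,\vee\}$. A pair with $N\ge1$, $\rank K_k\le r$ and subexponential $Z^*$ has a derived pair of one of two types.
\begin{enumerate}[(i)]
\item $F_k$ and $K_k$ are block upper triangular, with two diagonal blocks of fixed positive sizes. The diagonal blocks of $K_k$ have ranks at most $r_1$ and $r_2$ for all $k$, where $r_1+r_2\le r$.
\item There are $\delta>0$, compact convex sets $S_k=-S_k$ and bounded scalars $\mu_k\ge0$ such that $\mu(l,k)$ is subexponential and
\[
\delta\mathbb B\subseteq S_k\subseteq\mathbb B,\qquad \mathcal T_k^*S_k\subseteq\mu_kS_{k+1}.
\]
\end{enumerate}
\end{lemmax}

In type (i), both diagonal pairs inherit contact stability and the growth bound. In type (ii), $U_kS_k\subseteq\mu_kS_{k+1}$, so
\begin{equation}\label{Umu}
\|U(l,k)\|\le\mu(l,k)/\delta .
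\end{equation}

\begin{remark}
For constant matrices, the growth rates of $Z^\vee$ and $Z^+$ are the joint spectral radius and, up to normalization, the $1$-radius. The alternative between reducibility and an invariant convex body is classical in that case \cite{Elsner,Protasov}. Lemma \ref{l4} is a substitute for arbitrary bounded sequences.
\end{remark}

\subsection{\sc Analysis of Directed Networks}

\begin{thm}\label{t2}
Every estimator (\ref{est}) that satisfies E1--E2 and tracks on $\mathcal N_{\rm dir}$ has $r\ge p$. The same holds if it only tracks on all the families $\mathcal W_1(n)$ and $\mathcal W_2(T)$. Hence the least message dimension on $\mathcal N_{\rm dir}$ is exactly $p$.
\hfill $\blacksquare$
\end{thm}

The proof has two parts. The first shows that a fixed number of robots can reproduce almost all the growth of $Z^+$, over any horizon.

\begin{lemmax}\label{l5}
For each $N$ and $\eta\in(0,1)$, there is $n$ with the following property. For any $N\times N$ matrices $F_t,K_t$, $k\le t<l$, some network in $\mathcal W_1(n)$ gives (\ref{lin}) a transition matrix with
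\[
\|\Phi(l,k)\|_\infty\ge\frac{(1-\eta)^{l-k}}{N}\sum_{B_t\in\{F_t,K_t\}}\|B_{l-1}\cdots B_k\|_\infty .
\]
\end{lemmax}

{Proof.}\,\,
Define seminorms on row vectors by
\[
|y|_k=\|y\|_1,\qquad |y|_{t+1}=|yF_t|_t+|yK_t|_t .
\]
Then $|y|_l=\sum\|yB_{l-1}\cdots B_k\|_1$. So there is a row $y^\circ$ of $I_N$ with $|y^\circ|_l\ge N^{-1}\sum\|B_{l-1}\cdots B_k\|_\infty$.

Let $n_0=\lceil(1+4/\eta)^N\rceil$ and $n=\lceil4n_0/\eta\rceil$. By the usual volume estimate, the dual unit ball of $|\cdot|_t$ has an $\eta/2$-net, in its own norm, with at most $n_0$ points. Thus there are linear functionals $\lambda_1,\dots,\lambda_{n_0}$, depending on $t$, such that for all $y$,
\[
(1-\eta/2)|y|_t\le\max_a\lambda_a(y)\le|y|_t .
\]

We choose the trees backward in time, starting from $y_1(l)=y^\circ$ and $y_i(l)=0$ for $i>1$. The quantity $\sum_iy_i(t)e_i(t)$ is constant along (\ref{lin}) if
\[
y_i(t)=y_i(t+1)F_t+\sum_{j\ {\rm hears}\ i}y_j(t+1)K_t .
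\]
Put $V_t=\sum_i|y_i(t)|_t$.

At time $t$, call the $n_0$ robots with the smallest values of $|y_i(t+1)|_{t+1}$ the relays, and label them $1,\dots,n_0$. Their total contribution $R$ to $V_{t+1}$ is at most $\eta V_{t+1}/4$. Let the relays hear the target. Let every other robot $j$ hear a relay $a$ that maximizes $\lambda_a(y_j(t+1)K_t)$. This is a tree of depth two.

If $j$ is not a relay, then $y_j(t)=y_j(t+1)F_t$. For relay $a$, the functional $\lambda_a$ and the triangle inequality give
\begin{align*}
|y_a(t)|_t\ge{}&(1-\eta/2)\sum_{j\ {\rm hears}\ a}|y_j(t+1)K_t|_t\\
&-|y_a(t+1)|_{t+1}.
\end{align*}
Summing over all robots yields
\[
V_t\ge(1-\eta/2)(V_{t+1}-R)-R\ge(1-\eta)V_{t+1}.
\]
Finally, $V_l=|y^\circ|_l$, and $V_k$ is the $1$-norm of a row of $\Phi(l,k)$.
\hfill $\blacksquare$

The second part, proved in Appendix \ref{app2}, shows that $r$ numbers can sustain at most $r$ directions that do not decay.

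\begin{propx}\label{p1}
A contact-stable pair with subexponential $Z^+$ and $\rank K_k\le r$ has a derived pair for which $s_{r+1}(U(l,k))$ decays.
\end{propx}

{Proof of Theorem \ref{t2}.}\,\,
Tracking on the families $\mathcal W_2(T)$ makes the linearization contact-stable. Lemmas \ref{l3} and \ref{l5} give $Z^+(l,k)\le c_\eta(1-\eta)^{-(l-k)}$ for every $\eta\in(0,1)$, so $Z^+$ is subexponential.

By (\ref{imp}), $H_lU(l,k)\Pi_k=A^{l-k}$. The matrices $H_l$ and $\Pi_k$ are bounded, and $\|A^{-L}\|=O((1+L)^p)$. Hence, for some $c>0$,
\[
s_p(U(l,k))\ge c(1+l-k)^{-p}.
\]
A bound of this form holds in every derived pair. If $r<p$, then $s_p\le s_{r+1}$, and Proposition \ref{p1} contradicts it. Thus $r\ge p$, and Theorem \ref{t1} gives equality.
\hfill $\blacksquare$

\begin{remark}
Theorem \ref{t2} does not assume diffusive coupling. The robots may store messages, process them separately, and adapt their gains to their in-degrees and weights. They may even know when they hear the target directly. To see this, add one robot that always hears the target and is heard in its place. Its error stays zero, so (\ref{lin}) is unchanged for the others.
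\end{remark}

\begin{remark}
In a diffusive leaderless algorithm, an agent that hears nobody and starts on the reference trajectory acts as a target. With $A=I_p$, Theorem \ref{t2} therefore rules out uniform exponential consensus on all jointly rooted digraphs by any bounded deterministic linear compression schedule common to the agents, even with additional filter states.
\end{remark}

\subsection{\sc Analysis of Undirected Networks}

\begin{thm}\label{t3}
Every diffusive estimator (\ref{est}) that satisfies E1--E2 and tracks on $\mathcal N_{\rm und}$ has $r\ge\nu$. Networks with at most two robots already force this bound. Hence the least message dimension of a diffusive estimator on $\mathcal N_{\rm und}$ is exactly $\nu$.
\hfill $\blacksquare$
\end{thm}

{Proof.}\,\,
The linearization is contact-stable. By Lemma \ref{l3} for $\mathcal W_3(\gamma)$, all products of the matrices $U_k-\gamma K_k$ and $F_k$ are uniformly bounded. Since
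\[
U_k=\frac{(U_k-\gamma K_k)-\gamma F_k}{1-\gamma},
\]
we get $Z^\vee(l,k)\le c_\gamma[(1+\gamma)/(1-\gamma)]^{l-k}$ for every $\gamma\in(0,1)$. So $Z^\vee$ is subexponential.

Let $J_\ell$ be the upper triangular $\ell\times\ell$ Jordan block with eigenvalue one. A \emph{chain of length} $\ell$ for a pair is a bounded sequence of $N\times\ell$ matrices $X_k$ such that
\[
\inf_ks_\ell(X_k)>0,\qquad U_kX_k=X_{k+1}J_\ell^{\,b_k},
\]
for some bounded positive integers $b_k$. Chains pass to derived pairs. Choose an injective matrix $R$ with $A_uR=RJ_\nu$. By (\ref{imp}), $X_k=\Pi_kA_s^kR$ is a chain of length $\nu$.

It therefore suffices to prove the following claim. \emph{If a contact-stable pair with subexponential $Z^\vee$ and $\rank K_k\le r$ has a chain of length $\ell$, then $\ell\le r$.}

We use induction on $N$, and may assume $\ell\ge1$. Then $U(l,k)$ does not decay while $F(l,k)$ does, so $r\ge1$. Apply Lemma \ref{l4}.

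In type (ii), suppose that $\ell\ge2$. Since $\|J_\ell^b\|\ge b$, the chain gives $\|U(l,k)\|\ge c(l-k)$ for some $c>0$. By (\ref{Umu}), there is $L$ with $\mu(k+L,k)\ge2$ for all $k$. The $\mu_k$ are scalars, so $\mu(l,k)$ grows exponentially, which is a contradiction. Hence $\ell=1\le r$.

In type (i), split $X_k={\rm col}(X_k^1,X_k^2)$ according to the blocks. Let $j$ be the largest integer such that, after finitely many limits, the first $j$ columns of $X_k^2$ vanish for all $k$. Pass to such a limit. The first $j$ columns of $X^1_k$ then form a chain for the first diagonal pair. The last $\ell-j$ columns $Y_k$ of $X_k^2$ satisfy
\[
U_k^{22}Y_k=Y_{k+1}J_{\ell-j}^{\,b_k},
\]
where $U_k^{22}$ is the second diagonal block of $U_k$.

Suppose that $j<\ell$ and $\inf_ks_{\ell-j}(Y_k)=0$. In a further limit, $Y_0v=0$ for some $v\ne0$. It follows that
\[
Y_kJ_{\ell-j}^{\,b_0+\dots+b_{k-1}}v=0,\qquad k\ge1.
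\]
As $b\to\infty$, the direction of $J_{\ell-j}^{\,b}v$ tends to the first coordinate axis. So the first column of $Y_k$ tends to zero as $k\to\infty$. One more limit gives $j+1$ vanishing columns, contrary to the choice of $j$.

Thus $Y_k$ is a chain of length $\ell-j$ for the second diagonal pair. By induction, $j\le r_1$ and $\ell-j\le r_2$, so $\ell\le r$. This proves the claim, and Theorem \ref{t1} gives equality.
\hfill $\blacksquare$

\begin{remark}
The lower bounds concern the class of Section 2.1 only. They do not cover non-differentiable quantizers or sliding modes, unbounded gains, or random schedules drawn independently of the network. Nor do they cover sender identities, or headers such as hop counts whose steady values differ between robots.
\end{remark}

\section{Illustrative Examples}

\begin{example}
For target (\ref{second}), the least dimensions on $\mathcal N_T$, $\mathcal N_{\rm und}$ (diffusive estimators) and $\mathcal N_{\rm dir}$ are $1$, $2$ and $2m$, for every sampling period. For manipulators with six joints, they are $1$, $2$ and $12$. On $\mathcal N_{\rm dir}$, the first-order DCEA in \cite{Ge} with $\alpha=\beta=\frac12$ therefore has the shortest possible messages. The second-order DCEA, with messages of dimension $m$, does not track on $\mathcal N_{\rm dir}$. No bounded gain schedule or additional filter in our class can repair it without lengthening the messages.
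\end{example}

\begin{example}
Let $A=I_2$ and $C_k=c_k^\top$ in (\ref{design}), with $\|c_k\|=1$. Then $K_k=\frac12c_kc_k^\top$ and $F_k=I_2-K_k$. If $c_k$ alternates between the two axes, a network in $\mathcal W_2(2)$ can contact the target only when the first coordinate is sent. A common error in the second coordinate then persists.

Letting $c_k$ turn as in C2 removes this failure, but creates another. If a symmetric convex body $S$ has widths $a$ along $c_k$ and $b$ across it, then
\[
{\rm area}(F_kS+K_kS)=\tfrac12\,{\rm area}(S)+\tfrac12\,ab .
\]
This exceeds ${\rm area}(S)$ unless $S$ is a rectangle aligned with $c_k$. Lemma \ref{l5} shows that switching trees can exploit the growth of these sums. Proposition \ref{p1} shows that one of the two failures always occurs.
\end{example}

\begin{example}
Uniformity in Definition \ref{d1} cannot be replaced by mere convergence. Let $A=I_p$ with $p\ge2$, and send the coordinates in turn, in blocks whose lengths tend to infinity. By the proof of Lemma \ref{l1}, the error converges to zero on every network in $\mathcal N_{\rm dir}$ when $d=0$. However, each coordinate goes uncorrected for arbitrarily long periods. Any constant $d\neq0$ therefore makes the error unbounded, and the practical tracking sought in \cite{Ge} is lost.
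\end{example}

\section{Conclusion}

We have found the least message dimension of identical, sender-blind, deterministic finite-order estimators that have bounded derivatives along a common reference and converge to it uniformly exponentially. The target is linear, of order $p$, with its spectrum on the unit circle. One number suffices if the connectivity window is known. If it is unknown, diffusive estimators on undirected networks need as many numbers as the size of the largest Jordan block. On directed networks of arbitrary size, all $p$ numbers are needed, whatever time variation or smooth nonlinearity is used. The directed problem with a known bound on the number of robots, and the undirected problem without diffusive coupling, are not settled here.

\appendix
\section{Proof of Lemma \ref{l4}}\label{app1}

Put $S_0=\mathbb B$. For $k\ge0$, let $\mu_k$ be the largest norm of a point of $\mathcal T_k^*S_k$. Set $S_{k+1}=\mathcal T_k^*S_k/\mu_k$ if $\mu_k>0$, and $S_{k+1}=\mathbb B$ otherwise. Every $S_k$ is compact, convex and symmetric, with circumradius one. The $\mu_k$ are bounded, and
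\begin{equation}\label{incl}
\mathcal T_k^*S_k\subseteq\mu_kS_{k+1}.
\end{equation}

If $\mu(l,k)>0$, then $\mu(l,k)S_l=\mathcal T^*_{l-1}\cdots\mathcal T^*_kS_k$. This set is the Minkowski sum of the sets $B_{l-1}\cdots B_kS_k$ when $*=+$. It is the convex hull of the union of the sets $\Phi_\theta(l,k)S_k$ when $*=\vee$. Hence $\mu(l,k)\le Z^*(l,k)$ in all cases.

The sets $S_k$ range in a compact family for the Hausdorff metric, and (\ref{incl}) is preserved under limits. Let $\delta_k$ be the radius of the largest ball about the origin contained in $S_k$. There are two cases.

First, suppose that for some $\delta>0$ the times with $\delta_k\ge\delta$ have bounded gaps. Take a limit as $k\to\infty$, carrying these times, and thin to them. Put $S'_k=S_{\tau_k}$ and $\mu'_k=\mu(\tau_{k+1},\tau_k)$. Since $U_tS_t\subseteq\mathcal T_t^*S_t$, inclusion (\ref{incl}) persists. This is type (ii).

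Otherwise, for every $j$ there is an interval of length $2j$ on which $\delta_k<1/j$. Take a limit along the midpoints of these intervals. Every limiting $S_k$ has circumradius one and empty interior. So $V_k={\rm span}\,S_k$ is a proper nonzero subspace. By (\ref{incl}), both $F_k$ and $K_k$ map $V_k$ into $V_{k+1}$.

Colour $k$ by $\dim V_k$ and extract a colour, carrying the orthogonal projections onto the $V_k$. The dimension is now constant, and a change of basis makes the pair block upper triangular.

Next, colour $k$ by the ranks $(r_1,r_2)$ of the diagonal blocks of $K_k$. These satisfy $r_1+r_2\le\rank K_k\le r$. Extract a colour again. Neither limits nor thinning increase these ranks at the retained times, so the result has type (i).
\hfill $\blacksquare$

\section{Proof of Proposition \ref{p1}}\label{app2}

We use induction on $N$. The statement is trivial if $N\le r$. Otherwise, apply Lemma \ref{l4} with $*=+$.

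\emph{Type (i).}
Apply the induction hypothesis to the first diagonal pair, and perform the same operations on the whole pair, passing to further subsequences where needed. Then do the same for the second diagonal pair. Now $s_{r_1+1}(U^{11}(l,k))$ and $s_{r_2+1}(U^{22}(l,k))$ both decay.

Let $q=r_1+r_2+1$. The matrix $\Lambda^qU_k$ is block triangular, with diagonal blocks $\Lambda^aU_k^{11}\otimes\Lambda^{q-a}U_k^{22}$. For each $a$, either $a>r_1$ or $q-a>r_2$. All singular values are subexponential, so the products of each diagonal block decay. Hence $\Lambda^qU(l,k)$ decays. Since $s_{r+1}\le s_q\le\|\Lambda^qU(l,k)\|^{1/q}$, this proves the statement for type (i).

\emph{Type (ii).}
Put $f_k=F_k/\mu_k$, $\kappa_k=K_k/\mu_k$ and $u_k=f_k+\kappa_k$. If $\mu_k=0$, then $F_k=K_k=0$, and we put $f_k=\kappa_k=0$. For a row vector $y$, let $|y|_k=\max_{\xi\in S_k}y\xi$. Then $\delta\|y\|\le|y|_k\le\|y\|$ and
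\begin{equation}\label{split}
|yf_k|_k+|y\kappa_k|_k\le|y|_{k+1}.
\end{equation}
In particular, $f_k$ and $\kappa_k$ are bounded, and $\|u(l,k)\|\le1/\delta$.

We carry $f_k,\kappa_k,\mu_k,S_k$ through all further operations. Under thinning, $(f_k,\kappa_k)$ transforms like $(F_k,K_k)$, and the $\mu_k$ are multiplied over each gap. The relations $F_k=\mu_kf_k$ and $K_k=\mu_k\kappa_k$, the bound $\rank\kappa_k\le r$, and (\ref{split}) all persist.

\emph{Step 1: reduction to products that do not decay.}
Let $q=r+1$. Suppose that $\|\Lambda^qu(k+L,k)\|\le\frac12$ for some $L$ and all $k$. Then $s_q(u(l,k))$ decays. Since $\mu(l,k)$ is subexponential, $s_q(U(l,k))$ decays too, and the proof is complete.

Otherwise, there are arbitrarily long intervals on which this norm exceeds $\frac12$. On each of their subintervals it is at least $\delta^{2q}/2$, because the omitted factors have norm at most $\delta^{-q}$ each. A limit along the midpoints gives
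\begin{equation}\label{low}
s_q(u(l,k))\ge c>0\qquad\text{for all }l\ge k .
\end{equation}

\emph{Step 2: a fixed normed space.}
By (\ref{split}), the quantity $|yu(k,j)|_j$ does not increase as $j$ decreases. Define the seminorm
\[
|y|_k^-=\lim_{j\to-\infty}|yu(k,j)|_j\le|y|_k .
\]
Let $E_k$ be the quotient of the space of row vectors by the kernel of this seminorm. On the kernel, $yu(k,j)\to0$ as $j\to-\infty$. So (\ref{low}) implies $\dim E_k\ge q$.

We have $|yu_k|_k^-=|y|_{k+1}^-$. Thus $u_k$ induces an isometric embedding of $E_{k+1}$ into $E_k$. The dimensions are therefore eventually constant as $k\to-\infty$. After a shift, these embeddings identify all $E_k$, $k\le0$, with one normed space $(E,|\cdot|)$, where $\dim E>r$. Write $[y]_k\in E$ for the class of $y$ at time $k$. Then
\[
|[y]_k|\le|y|_k,\qquad [yu_k]_k=[y]_{k+1}.
\]

Choose a linear map $v\mapsto y_0(v)$ with $[y_0(v)]_0=v$, and put $y_k(v)=y_0(v)u(0,k)$ for $k\le0$. Then $[y_k(v)]_k=v$, and $|y_k(v)|_k\to|v|$ as $k\to-\infty$. For $k<0$, define a linear map $P_k$ on $E$ by
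\[
P_kv=[y_{k+1}(v)\kappa_k]_k .
\]
It has rank at most $r$, and $v-P_kv=[y_{k+1}(v)f_k]_k$. By (\ref{split}),
\[
|P_kv|+|v-P_kv|\le|y_{k+1}(v)|_{k+1}.
\]
So the $P_k$ are bounded. Every limit point $P$, as $k\to-\infty$, has rank at most $r$ and satisfies
\begin{equation}\label{mult}
|Pv|+|v-Pv|=|v|,\qquad v\in E .
\end{equation}

\emph{Step 3: a common eigenbasis.}
The next observation is familiar from the theory of $L$-projections \cite{AE}. Let $v$ be an extreme point of the unit ball of $E$, and let $t=|Pv|$. If $0<t<1$, then (\ref{mult}) shows that
\[
v=t\,\frac{Pv}{t}+(1-t)\,\frac{v-Pv}{1-t}
\]
is a convex combination of unit vectors. Hence $Pv=tv$. The same conclusion is immediate if $t$ is $0$ or $1$.

Fix a basis $v_1,\dots,v_{\dim E}$ of $E$ consisting of extreme points. Every limit point $P$ is diagonal in this basis. Since $\rank P<\dim E$, it annihilates some basis vector. Therefore
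\[
\min_a|P_kv_a|\to0\qquad\text{as }k\to-\infty .
\]

\emph{Step 4: a direction that receives no correction.}
Colour each $k<0$ by an index $a$ that attains this minimum. Lemma \ref{l2} selects a colour $a$ and a sequence of intervals. By keeping only their earlier halves, we may assume that these intervals recede to $-\infty$. At the times of colour $a$, (\ref{split}) gives
\[
|y_{k+1}(v_a)\kappa_k|_k\le|y_{k+1}(v_a)|_{k+1}-|v_a-P_kv_a| .
\]
The right side tends to $1-1=0$ as $k\to-\infty$.

Extract this colour, carrying the bounded vectors $y_k(v_a)$. The derived pair has row vectors $y_k$ such that, for all $k\in\Z$,
\[
|y_k|_k=1,\qquad y_{k+1}u_k=y_k,\qquad y_{k+1}\kappa_k=0 .
\]
Hence $y_lF(l,k)=\mu(l,k)y_k$. Since $1\le\|y_k\|\le1/\delta$, it follows that
\[
\mu(l,k)\le\|F(l,k)\|/\delta .
\]
The derived pair is contact-stable, so $F(l,k)$ decays, and therefore $\mu(l,k)$ decays. By (\ref{Umu}), $U(l,k)$ decays, and so does $s_{r+1}(U(l,k))$.
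\hfill $\blacksquare$

\end{document}
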